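# A Single-Weight Proof of the Convergence Rates for Nonsmooth ADMM Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

França, Robinson and Vidal model relaxed ADMM and its Nesterov and heavy ball variants by differential inclusions. Their main result is a table of six convergence rates, obtained from six Lyapunov functions. We derive all six rates from one scalar inequality by substituting a weight that is the reciprocal of the desired rate. For Nesterov damping under strong convexity, earlier proofs begin at a threshold time and must estimate the trajectory there separately. A regularized weight removes this stage. The resulting bounds hold for all positive times and have explicit constants. We also show that the heavy ball constant cannot be independent of the parameters, as was originally asserted, and we give a valid one.

## 1 Introduction

**Accelerated gradient flows** Su, Boyd and Candès [3] studied Nesterov's method through the equation $\ddot X+\frac rt\dot X=-\nabla\Phi(X)$. For $r\ge3$ the objective gap is $O(t^{-2})$ when $\Phi$ is convex and $O(t^{-2r/3})$ when $\Phi$ is strongly convex. The first rate has a short proof, but the second takes more work.

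In [3, Theorem 8] it is obtained by induction on the exponent. Attouch, Peypouquet and Redont [4, Theorem 3.4] integrate a differential inequality from a threshold time and absorb a remainder. Aujol, Dossal and Rondepierre [5] obtain explicit constants beyond a threshold time, under the weaker hypothesis of quadratic growth. The most recent simplification we know is due to Tabei and Tanaka [6], who build on [7]. Their Lyapunov function decreases after a threshold time, and its negative part is controlled by a second integration. Their constant depends on the state at the threshold.

**ADMM in continuous time** França, Robinson and Vidal [1] consider the problem $\min_x\Phi(x)\equiv f(x)+g(Ax)$ with $f$ and $g$ nonsmooth. They associate differential inclusions with relaxed ADMM (R-ADMM), its Nesterov variant (R-A-ADMM) and its heavy ball variant (R-HB-ADMM). Their main result is the set of rates in Theorems 8–10 of [1], summarized in their Table 1. The proof differentiates six Lyapunov functions. It also uses two threshold times, an integration by parts with absorption, and two matrix factorizations.

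| system | $(\varepsilon,\gamma)$ | weight, convex | weight, strongly convex |
|---|---|---|---|
| R-ADMM | $(0,1)$ | $t$ | $(e^{\nu t}-1)/\nu$ |
| R-A-ADMM | $(1,r/t)$ | $t^2$ | $(t^2+r^2/\nu)^{r/3}$ |
| R-HB-ADMM | $(1,r)$ | $3+2rt$ | $e^{2rt/3}$ |

Table 1: The weights $w$ used for system (3), with $\nu$ defined in (2). In each case the objective gap is at most an explicit constant divided by $w(t)$, for all $t>0$.

**Paper contributions** We prove the six rates by differentiating one function once (Lemma 5) and inserting the weights of Table 1. The step that we believe to be new is the use of $(t^2+r^2/\nu)^{r/3}$ in place of $t^{2r/3}$. With this weight, the Lyapunov function decreases and controls the objective gap from $t=0$ onward. The constant is then read off the initial data, so no threshold time, induction or second integration is needed.

The other ingredients are known. The relations (13) and (14) below appear for smooth convex objectives in [4] and in May [8]. Following Cabot and Frankel [9], May combines them with the weight $t^2$, and Lemma 5 develops that idea. Lyapunov families for general damping are studied in [10, 11], and [11] allows an indefinite quadratic part, as we do.

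Particular weights also recover known functions, up to normalization. The weights $t$ and $e^{2rt/3}$ give equations (71) and (120) of [1], and $t^2$ gives one of the energies of [4]. The unregularized weight $t^{2r/3}$ gives the function of [6].

**Preliminaries and notation** We work under the following hypothesis.

**Assumption 1.** *The function $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and has a minimizer $x^\star$. The constant $\mu\ge0$ satisfies*
$$\Phi(y)\ge\Phi(x)+\langle\xi,y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad\text{for all }x,y\text{ and all }\xi\in\partial\Phi(x).\tag{1}$$

The choice $\mu=0$ is always allowed, and $\mu>0$ is the strongly convex case. Let $A\in\mathbb R^{m\times n}$ be nonzero, with largest singular value $\sigma_1$. When $A$ has full column rank, $\kappa(A)=\sigma_1/\sigma_n$ is its condition number. Given a relaxation parameter $\alpha>0$ and an initial point $x_0$, set
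$$M\equiv\frac{A^TA}{\alpha},\qquad \nu\equiv\frac{\mu\alpha}{\sigma_1^2},\qquad R\equiv\|x_0-x^\star\|,\qquad F_0\equiv\Phi(x_0)-\Phi^\star,\tag{2}$$
where $\Phi^\star\equiv\Phi(x^\star)$. The seminorm $|u|\equiv\langle u,Mu\rangle^{1/2}$ satisfies $|u|^2\le\sigma_1^2\|u\|^2/\alpha$.

## 2 Variants of ADMM as One Dynamical System

The inclusions (17), (19) and (21) of [1] all have the form
$$M\big(\varepsilon\ddot X(t)+\gamma(t)\dot X(t)\big)\in-\partial\Phi(X(t)),\qquad X(0)=x_0,\tag{3}$$
with $(\varepsilon,\gamma)$ as in Table 1. When $\varepsilon=1$ we also impose $\dot X(0)=0$. When $\varepsilon=0$, all terms carrying the factor $\varepsilon$ are omitted.

Trajectories are understood as in [1]. Thus $X$ is locally absolutely continuous on $[0,\infty)$, so is $\dot X$ if $\varepsilon=1$, and (3) holds almost everywhere.

The rates concern any such trajectory. They do not depend on how (3) is derived from the algorithms, and we do not revisit that derivation. The version [2] of the same work has $2-\alpha$ in place of $\alpha^{-1}$. Its systems are included, since here $\alpha$ is any positive number.

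## 3 Convergence Rates of the Dynamical Systems

The theorems below correspond to Theorems 8, 9 and 10 of [1]. Assumption 1 is in force, and every bound holds for all $t>0$. The proofs are in Appendix A.

### 3.1 Convergence of Relaxed ADMM

**Theorem 2.** *Let $X$ be a trajectory of (3) with $(\varepsilon,\gamma)=(0,1)$.*

*(i) We have*
$$\Phi(X(t))-\Phi^\star\le\frac{\sigma_1^2R^2}{2\alpha t}.\tag{4}$$

*(ii) If $\mu>0$ and $A$ has full column rank, then*
$$\|X(t)-x^\star\|\le\kappa(A)\,R\,e^{-\nu t/2}.\tag{5}$$

These are exactly the bounds of [1, Theorem 8]. The rank condition only ensures that $\kappa(A)$ is finite.

### 3.2 Convergence of Relaxed and Accelerated ADMM

**Theorem 3.** *Let $X$ be a trajectory of (3) with $(\varepsilon,\gamma)=(1,r/t)$ and $r\ge3$.*

*(i) We have*
$$\Phi(X(t))-\Phi^\star\le\frac{(r-1)\sigma_1^2R^2}{\alpha t^2}.\tag{6}$$

*(ii) If $\mu>0$, then*
$$\frac\mu2\|X(t)-x^\star\|^2\le\Phi(X(t))-\Phi^\star\le2F_0\Big(1+\frac{\nu t^2}{r^2}\Big)^{-r/3}.\tag{7}$$

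This contains [1, Theorem 9], whose system is also defined for $r\ge3$.

- The bound in [1] has $(r-1)^2/2$ where (6) has $r-1$. The two agree at $r=3$, and (6) is smaller for $r>3$.
- Dropping the $1$ in (7) gives
$$\|X(t)-x^\star\|^2\le\frac{(r\sigma_1)^{2r/3}}{\mu^{1+r/3}\alpha^{r/3}}\,\frac{4F_0}{t^{2r/3}}.$$
This is inequality (25) of [1] with $C=4F_0$, and without the restriction $t>t_0$.

### 3.3 Convergence of Relaxed Heavy Ball ADMM

**Theorem 4.** *Let $X$ be a trajectory of (3) with $(\varepsilon,\gamma)=(1,r)$ and $r>0$. Put $\beta\equiv r^2\sigma_1^2/\alpha$.*

*(i) We have*
$$\Phi(X(t))-\Phi^\star\le\frac{3F_0+\beta R^2}{3+2rt}.\tag{8}$$

*(ii) If $\mu>0$ and $r\le\frac{3}{2\sigma_1}\sqrt{\mu\alpha}$, then*
$$\frac\mu2\|X(t)-x^\star\|^2\le\Phi(X(t))-\Phi^\star\le3F_0\,e^{-2rt/3}.\tag{9}$$

The comparison with [1, Theorem 10] involves one correction.

- The two inequalities stated there are
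$$\Phi(X(t))-\Phi^\star\le\frac{r\sigma_1^2}{\alpha}\frac Ct\quad(t>1/r),\qquad\|X(t)-x^\star\|^2\le\frac{\beta C}{\mu}e^{-2rt/3}.\tag{10}$$
They follow from (8) and (9) with $C=R^2/2+6F_0/\beta$. Hence one constant serves for all parameters with $\beta$ bounded away from zero.
- In [1], $C$ is said to be independent of the parameters, with no such restriction. Taken literally, this is false. Appendix C shows that both inequalities need the term of order $F_0/\beta$.

## 4 Conclusion

The six rates follow from two conditions on a weight $w$, stated in (15). For the second-order systems, the first condition is $\dot w/w\le2\gamma/3$. It explains why $2/3$ appears for both Nesterov and heavy ball damping. The second condition is where strong convexity permits faster growth.

The threshold times of earlier proofs also have a simple origin. For Nesterov damping with $r>3$, the weight $t^{2r/3}$ violates the second condition near $t=0$. For the heavy ball, the weight $t$ violates the first. Shifting these weights repairs the conditions without changing the rates.

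## A Convergence Rates

Here $\Phi$ is finite-valued, as in problem (8) of [1]. Appendix B covers the value $+\infty$. Along a trajectory, define
$$F\equiv\Phi(X)-\Phi^\star,\qquad K\equiv\tfrac12|\dot X|^2,\qquad h\equiv\tfrac12|X-x^\star|^2,\qquad \xi\equiv-M(\varepsilon\ddot X+\gamma\dot X).$$
From the bound on $|\cdot|$, and from (1) with $0\in\partial\Phi(x^\star)$, we get
$$h_0\equiv h(0)\le\frac{\sigma_1^2R^2}{2\alpha},\qquad \nu h\le\frac\mu2\|X-x^\star\|^2\le F.\tag{11}$$

A finite convex function is locally Lipschitz, so $F$ is locally absolutely continuous. For almost every $t$, both $F$ and $X$ are differentiable at $t$ and $\xi(t)\in\partial\Phi(X(t))$. The function $s\mapsto F(s)-\langle\xi(t),X(s)\rangle$ then has a minimum at $s=t$. Its derivative vanishes there, which gives the classical chain rule (cf. [12])
$$\dot F=\langle\xi,\dot X\rangle.\tag{12}$$
By the definition of $\xi$, this says that
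$$\tfrac{d}{dt}(F+\varepsilon K)=-2\gamma K.\tag{13}$$
Differentiating $h$ and using (1) with $y=x^\star$ gives, almost everywhere,
$$\varepsilon\ddot h+\gamma\dot h=2\varepsilon K-\langle\xi,X-x^\star\rangle\le2\varepsilon K-F-\nu h.\tag{14}$$

**Lemma 5.** *Let $w$ be smooth and nondecreasing on $[0,\infty)$, and positive for $t>0$. Suppose that $c\equiv\gamma\dot w-\varepsilon\ddot w$ extends smoothly to $t=0$ and that*
$$3\varepsilon\dot w\le2\gamma w,\qquad\dot c\le\nu\dot w.\tag{15}$$
*Then, for all $t>0$,*
$$wF+\Big(c-\varepsilon\frac{\dot w^2}{w}\Big)h\le w(0)F_0+c(0)h_0.\tag{16}$$

*Proof.* The function $\mathcal E\equiv w(F+\varepsilon K)+\varepsilon\dot w\dot h+ch$ is locally absolutely continuous. By (13), (14) and (15), almost everywhere,
$$\begin{aligned}\dot{\mathcal E}&=\dot w\,\big(F+\varepsilon K+\varepsilon\ddot h+\gamma\dot h\big)-2\gamma wK+\dot c\,h\\&\le(3\varepsilon\dot w-2\gamma w)K+(\dot c-\nu\dot w)h\le0.\end{aligned}$$
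Thus $\mathcal E(t)\le\mathcal E(0)$, and $\mathcal E(0)$ is the right side of (16). Finally, $\mathcal E(t)$ exceeds the left side of (16) by $\frac{\varepsilon}{2w}|w\dot X+\dot w(X-x^\star)|^2\ge0$. □

### A.1 Proof of Theorem 2

Take $w=\int_0^te^{\nu s}ds\ge t$. Then $c=e^{\nu t}$ and $\dot c=\nu\dot w$, so (16) gives
$$tF+e^{\nu t}h\le h_0.$$
The first term and (11) yield (4). The second term yields $\|A(X-x^\star)\|\le e^{-\nu t/2}\|A(x_0-x^\star)\|$, and hence (5). □

### A.2 Proof of Theorem 3

(i) Take $w=t^2$, so that $c=2(r-1)$. Since $r\ge3$, the conditions (15) hold and $\dot w^2/w=4\le c$. Hence $t^2F\le2(r-1)h_0$, and (6) follows from (11).

(ii) Take $w=q^{r/3}$ with $q\equiv t^2+r^2/\nu$. Then
$$\frac{\dot w}{w}=\frac{2rt}{3q},\qquad\frac cw=\frac{2r}{3q}\Big[r-1-\Big(\frac{2r}3-2\Big)\frac{t^2}{q}\Big].$$
The inequalities $q\ge t^2$ and $q\ge2rt/\sqrt\nu$ give, respectively, $\dot w/w\le2\gamma/3$ and $\dot w/w\le\sqrt\nu/3$.

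Since $r\ge3$ and $t^2/q$ increases within $[0,1)$, both factors of $c/w$ are positive and nonincreasing. Therefore $0<c/w\le c(0)/w(0)\le2\nu/3$, and $\dot c\le(c/w)\dot w\le\nu\dot w$.

So (15) holds. Using $\nu h\le F$ on both sides of (16), we obtain
$$\tfrac89\,wF\le w\big(F-\tfrac\nu9h\big)\le w(0)\big(F_0+\tfrac{2\nu}3h_0\big)\le\tfrac53\,w(0)F_0.$$
Since $15/8<2$, this and (11) give (7). □

### A.3 Proof of Theorem 4

(i) Take $w=3+2rt$, so that $c=2r^2$. Since $w\ge3$, the conditions (15) hold and $\dot w^2/w\le4r^2/3\le c$. Hence $wF\le3F_0+2r^2h_0$, and (8) follows from (11).

(ii) Take $w=e^{\lambda t}$ with $\lambda=2r/3$, so that $c=\lambda^2w/2$. The hypothesis on $r$ reads $\lambda^2\le\nu$, so (15) holds. By (16) and (11),
$$\tfrac12\,wF\le w\big(F-\tfrac{\lambda^2}2h\big)\le F_0+\tfrac{\lambda^2}2h_0\le\tfrac32F_0,$$
which gives (9). □

## B Extended-Valued Objectives

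Assumption 3 of [1] allows $\Phi$ to take the value $+\infty$, although the chain rule there is proved using local Lipschitz continuity. We show that Lemma 5 remains valid in this generality whenever $\varepsilon=1$ or $w(0)=0$. This covers every weight in Table 1. If $F_0=\infty$, we read $0\cdot F_0$ as $0$.

Finiteness of $\Phi$ was used only to make $F$ absolutely continuous and to evaluate $\mathcal E$ at $t=0$. Put $v\equiv\varepsilon\ddot X+\gamma\dot X$, and call $t$ *regular* if (3) holds at $t$. For regular $t$, the value $F(t)$ is finite, and (1) with the Cauchy–Schwarz inequality gives
$$\Phi(X(t))\le\Phi(y)+|v(t)|\,|X(t)-y|\qquad\text{for all }y.\tag{17}$$

*Absolute continuity on $(0,\infty)$.* Let $J\subset(0,\infty)$ be a compact interval. On $J$, the function $|v|$ is integrable and $|\dot X|$ is essentially bounded by some $L$. The bound is clear for $\varepsilon=1$. For $\varepsilon=0$, monotonicity of $\partial\Phi$ makes $|X(t+\delta)-X(t)|$ nonincreasing in $t$ for each $\delta>0$. Hence $|\dot X|$ is nonincreasing on the set where it exists.

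We now use a standard dyadic chaining argument. Let $s\ne t$ lie in $J$, with $F(s)<\infty$. For $j\ge1$, let $I_j$ be the interval with endpoints $t+2^{1-j}(s-t)$ and $t+2^{-j}(s-t)$. Choose a regular $t_j\in I_j$ at which $|v|$ is at most its mean over $I_j$, and put $t_0=s$. The distance from $t_j$ to $t_{j-1}$ is at most three times the length of $I_j$, so (17) gives
$$F(t_j)\le F(t_{j-1})+3L\int_{I_j}|v|.$$
Summing over $j$ and using lower semicontinuity, we find $F(t)\le F(s)+3L\int_I|v|$, where $I$ is the interval between $s$ and $t$. Thus $F$ is finite and absolutely continuous on $J$. The proof of Lemma 5 now shows that $\mathcal E$ is nonincreasing on $(0,\infty)$.

*The initial value.* The highest derivative of $X$ in (3) is integrable near $0$, whereas $1/t$ is not. Moreover, $t\gamma\dot X\to0$ as $t\downarrow0$ when $\varepsilon=1$. Hence there are regular times $s_j\downarrow0$ with $s_j|v(s_j)|\to0$.

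If $w(0)=0$, then (17) with $y=x^\star$ gives $w(s_j)F(s_j)\to0$. If $\varepsilon=1$, then $|X(s_j)-x_0|=O(s_j)$, and (17) with $y=x_0$ gives $\limsup_j F(s_j)\le F_0$. The other terms of $\mathcal E$ are continuous at $0$. In both cases,
$$\mathcal E(t)\le\limsup_j\mathcal E(s_j)\le w(0)F_0+c(0)h_0,$$
and (16) follows as before. □

## C The Heavy Ball Constant

Take $n=1$, $A=\alpha=\mu=1$, $\Phi(x)=x^2/2$, $x_0=1$ and $0<r\le1$. Then $F_0=1/2$ and $\beta=r^2$, and the hypotheses of both parts of Theorem 4 hold. With $\omega=\sqrt{1-r^2/4}$, the trajectory is
$$X(t)=e^{-rt/2}\Big(\cos\omega t+\frac r{2\omega}\sin\omega t\Big).$$

At multiples of $\pi/\omega$ we have $F=F_0e^{-rt}$. Since $\pi/\omega<4\le4/r$, one such multiple lies in $(1/r,5/r]$. At that time, the first inequality in (10) forces $C\ge tF/r\ge e^{-5}F_0/\beta$. Letting $t\downarrow0$ in the second inequality forces $C\ge2F_0/\beta$. Both lower bounds diverge as $r\downarrow0$, with $\Phi$ and $x_0$ fixed.

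## References

[1] G. França, D. P. Robinson, and R. Vidal, "A Dynamical Systems Perspective on Nonsmooth Constrained Optimization," ISE Technical Report 19T-021, Lehigh University.

[2] G. França, D. P. Robinson, and R. Vidal, "A Nonsmooth Dynamical Systems Perspective on Accelerated Extensions of ADMM," arXiv:1808.04048.

[3] W. Su, S. Boyd, and E. J. Candès, "A Differential Equation for Modeling Nesterov's Accelerated Gradient Method: Theory and Insights," *J. Mach. Learn. Res.* **17** no. 153 (2016) 1–43.

[4] H. Attouch, J. Peypouquet, and P. Redont, "Fast Convergence of an Inertial Gradient-like System with Vanishing Viscosity," arXiv:1507.04782 (2015).

[5] J.-F. Aujol, C. Dossal, and A. Rondepierre, "FISTA is an Automatic Geometrically Optimized Algorithm for Strongly Convex Functions," *Math. Program.* **204** (2024).

[6] A. Tabei and K. Tanaka, "Convergence Analysis of Dynamical Systems for Optimization by an Improved Lyapunov Framework," arXiv:2603.29330 (2026).

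[7] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Convergence Rates of the Heavy-Ball Method under the Łojasiewicz Property," *Math. Program.* **198** (2023) 195–254.

[8] R. May, "Asymptotic for a Second Order Evolution Equation with Convex Potential and Vanishing Damping Term," arXiv:1509.05598 (2015).

[9] A. Cabot and P. Frankel, "Asymptotics for Some Semilinear Hyperbolic Equations with Non-autonomous Damping," *J. Differential Equations* **252** (2012) 294–322.

[10] H. Attouch and A. Cabot, "Asymptotic Stabilization of Inertial Gradient Dynamics with Time-Dependent Viscosity," *J. Differential Equations* **263** (2017) 5412–5458.

[11] C. Moucer, A. Taylor, and F. Bach, "A Systematic Approach to Lyapunov Analyses of Continuous-Time Models in Convex Optimization," arXiv:2205.12772 (2022).

[12] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
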